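# Large deviation speeds and a source coding converse for fitness preferential attachment trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study preferential attachment trees with finitely many i.i.d. fitness types. The weight of a vertex depends on its own type and its degree $k$, is comparable to $k+1$, and satisfies the usual Malthusian condition. We prove large deviation lower and upper bounds for the empirical degree measure and for the empirical degree and pair measure. The two bounds differ only in their constants, and their speed is read off from the tail of the limiting degree law.

The speed $n$ known for affine weights $\gamma k+\beta$ survives multiplication of the weights by any function with values in $[1,1+\beta/\gamma]$, and the constant $1+\beta/\gamma$ is sharp. Beyond it, for any given $\alpha>0$, two types suffice to bring the speed below $n^{\alpha}$ for all large $n$. For each number of types we determine, up to its boundary, the set of possible lower and upper growth exponents of the speed. The same exponents govern the success probability of codes slightly shorter than the entropy.

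**Keywords:** Large deviation lower bound, speed of large deviations, preferential attachment, random coloured tree, branching process, asymptotic equipartition property, strong converse.

## 1. Introduction

This paper determines how fast the probability of an atypical degree distribution decays in a fitness preferential attachment (P.A) tree. We work in the linear regime, where the weight $f(k)$ of a vertex of degree $k$ is comparable to $k+1$.

The question comes from (Doku-Amponsah, Mettle and Narh-Ansah, 2013). They describe the linear regime as $f(k)\approx k$. For affine weights they state a large deviation upper bound at speed $n$ for the empirical degree and pair measure, and they pass from it to a law of large numbers and an asymptotic equipartition property (AEP). We ask how much of the linear regime admits a bound at speed $n$, and what replaces it elsewhere.

The law of large numbers is known far beyond affine weights. (Rudas, Tóth and Valkó, 2007) proved it under a Malthusian condition, and (Iyer, 2023) extended it to trees with fitness. These theorems give no bound on the probability of a deviation.

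The large deviation bounds known to us for the degree distribution concern affine weights and have speed $n$. (Bollobás et al., 2001) obtained exponential concentration for the model of (Barabási and Albert, 1999). (Bryc et al., 2009) proved a large deviation principle for the number of leaves, and (Choi and Sethuraman, 2013) proved one for the path of the whole degree distribution. See also (Doku-Amponsah, Mettle and Nortey, 2014).

For non-affine weights, (Dereich and Mörters, 2009) found large deviation principles for the degree of a single vertex in a related sublinear model. (Iyer, 2026) constructed an attachment function refuting a criterion for persistent hubs.

In this article we show that speed $n$ can fail within the Malthusian part of the linear regime, and we find the correct speed throughout that part. The mechanism is as follows. Creating a dominant vertex of degree $k$ has probability $e^{-O(k)}$. If the weights are favourable between degrees $k$ and $\ell$, this vertex is still macroscopic at size $\ell$ at no further cost. Our upper bound shows that no strategy is essentially cheaper than running $n/\ell$ copies of this one.

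Theorem 2.1 gives the speed, and Corollary 2.2 characterises speed $n$. Theorems 2.3 and 2.4 describe how slow the speed can be, and the answer depends on the number of types. Theorem 3.1 gives the corresponding information theorem.

We use the continuous time embedding of (Athreya and Karlin, 1968) and (Rudas et al., 2007), and the degree scale $\sum_{i<k}1/f(i)$ used by (Dereich and Mörters, 2009). Our weights do not depend on the type of the arriving vertex. The 2013 paper allows that dependence, but the embedding is then no longer a branching process; see (Ben-Hamou et al., 2026). We determine speeds and do not identify rate functions.

## 2. Large deviation bounds for P.A random trees

Write $\mathcal N=\{0,1,2,\dots\}$. Let $\mu$ be a strictly positive probability law on a finite alphabet $\mathcal X$ of types, called colours, and let $f:\mathcal N\times\mathcal X\to(0,\infty)$. The coloured tree $X_n$ on $\{1,\dots,n\}$ is built as follows.

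- Each vertex $v$ receives an independent colour $a_v$ with law $\mu$. Vertex $1$ is the root.
- Each later vertex attaches to one earlier vertex $v$, chosen with probability proportional to $f(d_v,a_v)$. Here $d_v$ is the current in-degree of $v$, which we call its degree.

Put
$$m(s)=\sum_a\mu(a)\sum_{k\ge1}\prod_{i<k}\frac{f(i,a)}{f(i,a)+s}.$$
Our assumptions are linear growth and the Malthusian condition of (Rudas et al., 2007):
$$\kappa^{-1}(k+1)\le f(k,a)\le\kappa(k+1)\quad\text{for some }\kappa\ge1\text{ and all }k,a,\tag{L}$$
$$1<m(s)<\infty\quad\text{for some }s>0.\tag{M}$$
Let $\lambda$ be the unique solution of $m(\lambda)=1$, and define
$$r_a(k)=\prod_{i<k}\frac{f(i,a)}{f(i,a)+\lambda},$$
$$\pi(k,a)=\mu(a)\big(r_a(k)-r_a(k+1)\big),\qquad \omega(k,a,b)=\mu(a)\mu(b)\,r_a(k+1).$$
Both $\pi$ and $\omega$ are probability measures, and $\sum_{k,a}k\,\pi(k,a)=1$.

The *empirical degree measure* $L_n(k,a)$ is the proportion of vertices of $X_n$ with degree $k$ and colour $a$. The *empirical degree and pair measure* $M_n(k,a,b)$ is the proportion of edges that joined a new vertex of colour $b$ to a vertex of colour $a$ whose degree was then $k$. We write $\Delta_n$ for either of the total variation distances $\|L_n-\pi\|$ and $\|M_n-\omega\|$. All results hold for both choices.

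Let $K\ge1$. A pair of integers $1\le k\le\ell$ is a *$K$-window of colour $a$* if
$$\sum_{j=k}^{\ell}r_a(j)\le K\ell\,r_a(\ell).$$
In particular, $(\ell,\ell)$ is always a $K$-window. The speed is
$$\sigma_K(n)=n\cdot\min\Big\{\frac k\ell:\ (k,\ell)\text{ is a $K$-window of some colour and }\ell\le n\Big\}.$$

**Theorem 2.1.** *Assume (L) and (M).*

*(i) For every $K\ge1$ there are $\varepsilon>0$ and $C<\infty$ such that, for all large $n$,*
$$\mathbb P\{\Delta_n>\varepsilon\}\ge e^{-C\sigma_K(n)}.$$

*(ii) For every $\varepsilon>0$ there are $K\ge1$ and $\delta>0$ such that, for all large $n$,*
$$\mathbb P\{\Delta_n>\varepsilon\}\le e^{-\delta\sigma_K(n)}.$$

Call a colour $a$ *regular* if
$$\lim_{B\to\infty}\ \liminf_{\ell\to\infty}\ \frac1{\ell\,r_a(\ell)}\sum_{\ell/B\le j\le\ell}r_a(j)=\infty .$$

**Corollary 2.2.** *Assume (L) and (M). The bound*
$$\limsup_{n\to\infty}\tfrac1n\log\mathbb P\{\Delta_n>\varepsilon\}<0\quad\text{for every }\varepsilon>0\tag{2.1}$$
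*holds if and only if every colour is regular. A colour $a$ is regular whenever $\limsup_k f(k,a)/k\le\lambda$.*

To measure the failure of (2.1), define
$$\underline\alpha=\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac{\log(-\log\mathbb P\{\Delta_n>\varepsilon\})}{\log n},$$
and define $\overline\alpha$ in the same way with $\limsup$. By Theorem 2.1,
$$\underline\alpha=\inf_K\liminf_n\frac{\log\sigma_K(n)}{\log n},\qquad \overline\alpha=\inf_K\limsup_n\frac{\log\sigma_K(n)}{\log n}.\tag{2.2}$$

**Theorem 2.3.** *Assume (L) and (M), and suppose that at most $q$ colours are not regular, where $q\ge1$. Then $0<\underline\alpha\le\overline\alpha\le1$ and*
$$\overline\alpha\,(1-\underline\alpha)\ \ge\ (1-\overline\alpha)\,\underline\alpha^{\,1-1/q}.\tag{2.3}$$

The next theorem shows that (2.3) is sharp, already among bounded perturbations of affine weights. Let
$$f_0(k,a)=\gamma(a)k+\beta(a),\qquad \gamma(a),\beta(a)>0,\qquad \gamma(a)+\beta(a)=c,$$
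with the normalisation of the 2013 paper.

**Theorem 2.4.** *Let $\Lambda\ge1$ and $\mathcal F=\{f:\ f_0\le f\le\Lambda f_0\}$. Let $q$ be the number of colours with $\Lambda\gamma(a)>c$.*

*(i) If $q=0$, every $f\in\mathcal F$ satisfies (M) and (2.1).*

*(ii) If $q\ge1$, every $f\in\mathcal F$ satisfying (M) obeys (2.3). Conversely, every pair in $(0,1)^2$ that satisfies (2.3) strictly is the pair $(\underline\alpha,\overline\alpha)$ of some $f\in\mathcal F$ that satisfies (M) and is nondecreasing in $k$.*

For example, take the Barabási–Albert weights $f_0=k+1$.

- Every $f$ with $k+1\le f\le2(k+1)$ has speed $n$, and the factor $2$ cannot be increased.
- With one colour, (L) and (M) imply $\overline\alpha\ge1/(2-\underline\alpha)>1/2$. Hence $\mathbb P\{\Delta_n>\varepsilon\}\le e^{-\sqrt n}$ infinitely often, and the exponent $1/2$ cannot be increased.
- With two colours, for every $\Lambda>2$ and $\alpha>0$ there are $\varepsilon>0$ and a nondecreasing $f\in\mathcal F$ satisfying (M) such that $\mathbb P\{\Delta_n>\varepsilon\}\ge e^{-n^\alpha}$ for **all** large $n$.

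## 3. Basic information theorem for fitness P.A random trees

Let $P(x)=\mathbb P\{X_n=x\}$ and $I_n=-\log P(X_n)$. Let $Q_n(\varepsilon)$ be the largest probability of a set of at most $e^{(1-\varepsilon)n\log n}$ labelled coloured trees. This is the best success probability of a code with $(1-\varepsilon)n\log_2n$ bits.

**Theorem 3.1.** *Assume (L) and (M). Let $p_n(\varepsilon)$ denote either $Q_n(\varepsilon)$ or $\mathbb P\{|I_n/(n\log n)-1|>\varepsilon\}$.*

*(i) For every $K\ge1$ and $\tau\in(0,1)$ there are $\varepsilon>0$ and $C<\infty$ such that, for all large $n$, we have $p_n(\varepsilon)\ge e^{-Cn}$, and also $p_n(\varepsilon)\ge e^{-C\sigma_K(n)}$ if $\sigma_K(n)\le n^{1-\tau}$.*

*(ii) For every $\varepsilon>0$ there are $K\ge1$ and $\delta>0$ such that $p_n(\varepsilon)\le e^{-\delta\sigma_K(n)}$ for all large $n$.*

*Consequently $I_n/(n\log n)\to1$ almost surely, and $p_n(\varepsilon)$ has the same exponents $\underline\alpha,\overline\alpha$ as $\mathbb P\{\Delta_n>\varepsilon\}$.*

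The scale $n\log n$ is known for the entropy of the classical model; see (Łuczak et al., 2019). The AEP of the 2013 paper is stated at scale $n$. That normalisation needs correction, because the term $\frac1n\sum_{m=2}^n\log(m-1)$ discarded in its proof diverges. We use no result of that paper.

## 4. Proofs

The letters $C$ and $\delta$ denote positive constants that may change from line to line. We write $\asymp$ for equality up to constant factors.

### 4.1 Windows and the branching process

Let $\Phi_a(k)=\sum_{i<k}1/f(i,a)$. By (L), $\sum_if(i,a)^{-2}<\infty$. Hence, for each fixed $s>0$,
$$\prod_{i<k}\frac{f(i,a)}{f(i,a)+s}\asymp e^{-s\Phi_a(k)}.\tag{4.1}$$
Also, for $1\le k\le\ell$,
$$\kappa^{-1}\log\frac{\ell+1}{k+1}\le\Phi_a(\ell)-\Phi_a(k)\le\kappa\log\frac\ell k.\tag{4.2}$$

**Lemma 4.1.** *(a) If $(k,\ell)$ is a $K$-window of colour $a$, then $jr_a(j)\le CK\ell r_a(\ell)$ for $k\le j\le\ell$.*

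*(b) If two $K$-windows of the same colour intersect as intervals, their union is a $CK^2$-window of that colour.*

*(c) There is $\alpha_*\in(0,1]$, independent of $K$, such that every $K$-window has $k\ge\delta_K\ell^{\alpha_*}$, where $\delta_K>0$. Hence $\delta_Kn^{\alpha_*}\le\sigma_K(n)\le n$.*

**Proof.** (a) The sequence $r_a$ decreases, and $r_a(2j)\asymp r_a(j)$ by (4.1) and (4.2). Thus
$$jr_a(j)\le C\sum_{i=j}^{2j-1}r_a(i)\le C(K+1)\ell r_a(\ell).$$

(b) We may assume that the windows are $(k,\ell)$ and $(k',\ell')$ with $k\le k'\le\ell\le\ell'$. By (a), $\ell r_a(\ell)\le CK\ell'r_a(\ell')$. Now add the two defining inequalities.

(c) Take $s<\lambda$ as in (M). The products in (4.1) are decreasing and summable, so they are $O(1/k)$. Therefore $r_a(\ell)\le C\ell^{-\lambda/s}$. On the other hand, $r_a(k)\ge\delta k^{-\kappa\lambda}$ by (4.2). Apply (a) with $j=k$. ∎

Now let each vertex of degree $k$ and colour $a$ produce a child at rate $f(k,a)$, in continuous time. The jump chain of this process is $(X_n)$. Let $Z(t)$ be the number of vertices at time $t$. At size $n$ the total rate lies in $[n/\kappa,2\kappa n]$. So there is no explosion, and comparison with a Yule process gives
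$$\mathbb P\{Z(t)\le n\}\le ne^{-t/\kappa}.\tag{4.3}$$

Let $A$ be the colour of the root, $\xi(t)$ its degree at time $t$, and $T_j$ the birth time of its $j$th child. Then $T_j=\sum_{i<j}E_i/f(i,A)$ with independent standard exponential variables $E_i$. The children start independent copies of the process. We have
$$\mathbb E[e^{-\lambda T_j}\mid A=a]=r_a(j),\qquad \mathbb E\sum_{j\ge1}e^{-sT_j}=m(s).$$

For $\chi:\mathcal N\times\mathcal X\to[-1,1]$, let $Y(t)=\sum_v\chi(d_v,a_v)$, the sum being over the tree at time $t$. Its mean $y(t)$ satisfies the renewal equation
$$y(t)=\mathbb E\Big[\chi(\xi(t),A)+\sum_{j\le\xi(t)}y(t-T_j)\Big].\tag{4.4}$$
The measure $\mathbb E\sum_je^{-\lambda T_j}\delta_{T_j}$ is an absolutely continuous probability measure. Its mean $\bar m$ is finite by (M). The function $e^{-\lambda t}\mathbb E\chi(\xi(t),A)$ is directly Riemann integrable, with integral $\langle\chi,\pi\rangle/\lambda$. The key renewal theorem (Feller, 1971, Section XI.1) therefore gives
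$$e^{-\lambda t}y(t)\to\frac{\langle\chi,\pi\rangle}{\lambda\bar m},\qquad |y(t)|\le\mathbb EZ(t)\le C_0e^{\lambda t}.\tag{4.5}$$

Let $\Gamma$ be the least $k\ge1$ such that
$$|T_\ell-T_j-\Phi_A(\ell)+\Phi_A(j)|\le1\quad\text{for all }\ell\ge j\ge k.$$
By (4.1), there is a deterministic constant $C_*$ with
$$C_*^{-1}\frac{r_A(j)}{r_A(\ell)}\le e^{\lambda(T_\ell-T_j)}\le C_*\frac{r_A(j)}{r_A(\ell)}\qquad(\ell\ge j\ge\Gamma).\tag{4.6}$$

**Lemma 4.2.** *We have $\mathbb P\{\Gamma>k\mid A\}\le2e^{-k/(16\kappa^2)}$. Moreover, with $R=\sum_{j\ge1}e^{-\lambda T_j}$, there is $\delta_0>0$ such that $\mathbb E[(1+R)^2e^{\delta_0\Gamma}]<\infty$.*

**Proof.** Condition on $A$. If $\Gamma>k$, the martingale $\sum_{k\le i<j}(E_i-1)/f(i,A)$, $j\ge k$, leaves $[-\frac12,\frac12]$. We have $\mathbb Ee^{u(E_i-1)}\le e^{u^2}$ for $|u|\le\frac12$, and $\sum_{i\ge k}f(i,A)^{-2}\le\kappa^2/k$. Doob's inequality for the exponential of the martingale, with parameter $\pm k/(4\kappa^2)$, gives the first claim.

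By (4.6), $R\le\Gamma+C_*\sum_jr_A(j)/r_A(\Gamma)$. This is at most a polynomial in $\Gamma$, which gives the second claim. ∎

### 4.2 Proof of Theorem 2.1(i)

**Lemma 4.3.** *For every $K$ there are $\delta_1>0$ and $C<\infty$ such that the following holds for every $K$-window $(k,\ell)$ and every $n\ge\max(\ell,2)$. With probability at least $e^{-Cnk/\ell}$, the vertices of $X_n$ of degree at least $\delta_1\ell$ have total degree at least $\delta_1n$.*

**Proof.** Let $a$ be the colour of the window. By (L), the centre of a star receives the next vertex with probability at least $1/(1+\kappa^2)$. Hence, for $N\ge1$,
$$\mathbb P\{X_{N+1}\text{ is a star centred at the root, all of colour }a\}\ge e^{-CN}.\tag{4.7}$$
Taking $N=n-1$ proves the lemma when $\ell/k$ is bounded by a constant.

Let $\eta>0$ be a small constant depending on $K$. We may now assume that $\ell/k$ exceeds any given constant depending on $K$ and $\eta$. By Lemmas 4.1(c) and 4.2, we may then assume
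$$k\le h:=\lceil\eta\ell\rceil,\qquad\log\ell\le k,\qquad\mathbb P\{\Gamma\le k\mid A=a\}\ge\tfrac12 .$$

*One hub.* Condition on $A=a$, and put $t=2+\Phi_a(h)-\Phi_a(k)$. Comparison with a Yule process gives $\mathbb P\{T_k\le1\}\ge(1-e^{-1/\kappa})^k$. The events $\{T_k\le1\}$ and $\{\Gamma\le k\}$ are independent. On their intersection, $T_h\le t$ and
$$t-T_j\le3+\Phi_a(h)-\Phi_a(j\vee k)\qquad(j\ge1).$$
For small $\eta$, (4.2) then gives $\xi(t)<\ell$. On the same event, (4.5) and Lemma 4.1(a) yield
$$\mathbb E[Z(t)\mid (T_j)_j]\le1+\frac{C}{r_a(h)}\Big(kr_a(k)+\sum_{j=k}^\ell r_a(j)\Big)\le1+CK\ell\,\frac{r_a(\ell)}{r_a(h)}\le1+CK\ell\,\eta^{\lambda/\kappa}.$$
Here $C$ does not depend on $\eta$, so we can fix $\eta$ to make the right side at most $\ell/4$. By Markov's inequality,
$$\mathbb P\{\xi(t)\ge\eta\ell,\ Z(t)\le\ell/2\mid A=a\}\ge e^{-Ck}.\tag{4.8}$$

*Many hubs.* Put $N=\lfloor n/\ell\rfloor$ and require the event in (4.7). During the next $t$ units of time, require that the centre has no child and that each of the $N$ leaves realises the event in (4.8). By the strong Markov property, these $N+1$ requirements are conditionally independent. Since $t\le2+\kappa\log\ell\le Ck$, the total probability is at least
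$$e^{-CN}e^{-\kappa(N+1)t}e^{-CkN}\ge e^{-C'nk/\ell}.$$
The resulting tree has at most $1+N\ell/2\le n$ vertices. At least $N\ge n/(2\ell)$ of them have degree at least $\eta\ell$. Degrees never decrease, so the lemma holds with $\delta_1=\eta/2$. ∎

To prove Theorem 2.1(i), choose $D$ with
$$\sum_{j\le D}\sum_aj\,\pi(j,a)>1-\delta_1/2,\qquad\sum_{j\ge D}\sum_{a,b}\omega(j,a,b)<\delta_1/4 .$$
Suppose that $\delta_1\ell>2D$. On the event of Lemma 4.3,
$$\sum_{j\le D}\sum_aj\,L_n(j,a)\le1-\delta_1,\qquad\sum_{j\ge D}\sum_{a,b}M_n(j,a,b)\ge\delta_1/2 .$$
Hence $\|L_n-\pi\|>\delta_1/(2D)$ and $\|M_n-\omega\|>\delta_1/4$.

Apply this to a window attaining $\sigma_K(n)$, provided it has $\delta_1\ell>2D$. Otherwise $\sigma_K(n)\ge\delta_1n/(2D)$, and we use the window $(n,n)$. ∎

### 4.3 An exponential moment bound

The upper bound rests on the following estimate, which is uniform in time.

**Lemma 4.4.** *Let $|\chi|\le1$ and $\langle\chi,\pi\rangle>0$. There are $K\ge1$ and $\eta>0$ such that, for all $n\ge1$ and $t\ge0$, with $\theta=\eta\,\sigma_K(n)/n$,*
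$$\mathbb E\big[e^{-\theta Y(t)};\ \text{all degrees at time $t$ are at most }n\big]\le2 .$$

**Proof.** We construct a supersolution of the branching recursion for this expectation.

*Step 1: the candidate.* Let $y_*=\lim e^{-\lambda t}y(t)>0$. Choose $D\ge1$ with $y(t)\ge\frac34y_*e^{\lambda t}-D$ for all $t\ge0$. Set
$$K=\max\{1,\,2DC_*/y_*\},\qquad C_1=1+C_0+y_*,\qquad C_2=\tfrac12C_1^2\,\mathbb E[(1+R)^2e^{\delta_0\Gamma}].$$
Since $m(2\lambda)<1$, we can fix $B$ with $(1-m(2\lambda))B>C_2$. Put $x_*=y_*/(4B)$.

The constant $\eta<x_*$ is chosen last, independently of $n$ and $t$. Note that $\theta\le\eta$. Define $t_*$ by $\theta e^{\lambda t_*}=x_*$, and let
$$x(s)=\min\{\theta e^{\lambda s},x_*\}\quad(s\in\mathbb R),\qquad w(s)=\theta\,y(s\wedge t_*)-Bx(s)^2\quad(s\ge0).$$
Put $w(s)=0$ for $s<0$. For $s\ge0$ we have
$$|w(s)|\le C_1x(s),\qquad w(s)\ge\tfrac12y_*x(s)-D\theta.\tag{4.9}$$
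Let $V=\theta\chi(\xi(t),A)+\sum_{j\ge1}w(t-T_j)$. We shall prove that
$$\mathbb E[e^{-V};\ \xi(t)\le n]\le e^{-w(t)}\qquad\text{for all }t\ge0.\tag{4.10}$$

*Step 2: old children compensate for young ones.* Suppose that $\eta\le y_*x_*/(4D)$. We claim that, for every integer $J\ge0$,
$$\sum_{j>J}w(t-T_j)\ge-2D\eta(\Gamma+J+1)\qquad\text{on }\{\xi(t)\le n\}.\tag{4.11}$$

Put $\ell=\xi(t)$. We may assume $\ell>J$. Let $k$ be the least integer such that $(k,\ell)$ is a $K$-window of colour $A$. The definition of $\sigma_K(n)$ gives $\theta\ell\le\eta k$. By (4.9), the sum in (4.11) is at least
$$\tfrac12y_*\sum_{J<j\le\ell}x(t-T_j)-D\theta\ell.\tag{4.12}$$
This proves the claim if $k\le2(\Gamma+J+1)$. Otherwise $k-1\ge\Gamma$ and $k-1-J\ge k/2$, and we show that (4.12) is nonnegative.

If $x(t-T_{k-1})=x_*$, then $x(t-T_j)=x_*$ for all $j\le k-1$. The first term of (4.12) is then at least $y_*x_*k/4\ge D\eta k\ge D\theta\ell$.

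If $x(t-T_{k-1})<x_*$, then $x(t-T_j)=\theta e^{\lambda(t-T_j)}\ge\theta e^{\lambda(T_\ell-T_j)}$ for $k-1\le j\le\ell$. By (4.6) and the minimality of $k$,
$$\sum_{j=k-1}^{\ell}x(t-T_j)\ge\frac{\theta}{C_*r_A(\ell)}\sum_{j=k-1}^\ell r_A(j)>\frac{\theta K\ell}{C_*}\ge\frac{2D\theta\ell}{y_*}.$$
This proves (4.11).

*Step 3: the case $t\le t_*$.* Write $x=x(t)$, so that $x(t-T_j)=xe^{-\lambda T_j}$. By (4.9) and (4.4),
$$|V|\le C_1x(1+R),\qquad\mathbb EV\ge w(t)+(1-m(2\lambda))Bx^2 .$$
For small $\eta$, (4.11) with $J=0$ gives $V\ge-\delta_0\Gamma$ on $\{\xi(t)\le n\}$. Taylor's formula then gives
$$e^{-V}\mathbf 1\{\xi(t)\le n\}\le1-V+\tfrac12V^2e^{\delta_0\Gamma}.$$
This also holds when $\xi(t)>n$, because the right side is always positive. By the choice of $B$, the expectation of the right side is at most $1-w(t)\le e^{-w(t)}$.

*Step 4: the case $t>t_*$.* The function $\psi(x)=y_*x-Bx^2$ is nonnegative and increasing on $[0,x_*]$. Let $V_J=\sum_{j\le J}\psi(x_*e^{-\lambda T_j})$. Then
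$$0\le V_\infty\le C_1x_*R,\qquad\mathbb EV_\infty=\psi(x_*)+(1-m(2\lambda))Bx_*^2 .$$
As in Step 3, this gives $\mathbb Ee^{-V_\infty}<e^{-\psi(x_*)}$. Fix a finite $J$ with
$$\mathbb Ee^{-V_J}<e^{-\psi(x_*)}.\tag{4.13}$$
This choice does not depend on $\eta$, $n$ or $t$.

Let $\zeta=\sup_{s\in\mathbb R}|w(s)-\psi(x(s))|$. Then
$$\zeta\le y_*\theta+x_*e^{-\lambda t_*}\sup_{0\le s\le t_*}|y(s)-y_*e^{\lambda s}|.$$
By (4.5), $\zeta\to0$ as $\eta\to0$, uniformly in $n$.

For $j\le J$ we use $x(t-T_j)\ge x_*e^{-\lambda T_j}$, and for $j>J$ we use (4.11). This gives
$$e^{w(t)}\,\mathbb E[e^{-V};\ \xi(t)\le n]\le e^{\psi(x_*)+\eta+(J+1)\zeta}\ \mathbb E\,e^{-V_J+2D\eta(\Gamma+J+1)} .$$
By Lemma 4.2, dominated convergence and (4.13), the right side is less than $1$ for small $\eta$. This completes the proof of (4.10).

*Step 5: comparison.* Let $F_0=e^{-w}$ and
$$F_{i+1}(t)=\mathbb E\Big[e^{-\theta\chi(\xi(t),A)}\mathbf 1\{\xi(t)\le n\}\prod_{j\le\xi(t)}F_i(t-T_j)\Big].$$
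By (4.10) and induction, $F_i\le e^{-w}$ for all $i$.

By the branching property, $F_i(t)$ is the expectation of a product over the tree at time $t$. A vertex of generation less than $i$ contributes $e^{-\theta\chi(d_v,a_v)}\mathbf 1\{d_v\le n\}$. A vertex of generation $i$ and age $s$ contributes $e^{-w(s)}$. The tree is finite, so Fatou's lemma bounds the expectation in the lemma by $e^{-w(t)}\le e^{D\eta}$. This is at most $2$ for small $\eta$. ∎

### 4.4 Proofs of Theorem 2.1(ii) and Corollary 2.2

We have $\|L_n-\pi\|=\sum_z(\pi(z)-L_n(z))^+$, and finitely many points carry all but $\varepsilon/2$ of the mass of $\pi$. It therefore suffices to bound the probability of
$$G_n=\{L_n(z)<\pi(z)-2\varepsilon'\}$$
for a fixed point $z$ and a fixed $0<\varepsilon'<\pi(z)/2$.

Apply Lemma 4.4 to $\chi=\mathbf 1_{\{z\}}-\pi(z)+\varepsilon'$. On $G_n$ we have $Y\le-\varepsilon'n$ while the tree has size $n$. Given $X_n$, the mean time spent at that size is at least $1/(2\kappa n)$. With (4.3), this gives
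$$\frac{\mathbb P(G_n)}{2\kappa n}\le\int_0^\infty\mathbb P\{Z(t)=n,\ Y(t)\le-\varepsilon'n\}\,dt\le\int_0^\infty\min\big\{2e^{-\varepsilon'\eta\sigma_K(n)},\,ne^{-t/\kappa}\big\}\,dt .$$
Bounding the minimum by the geometric mean, we obtain $\mathbb P(G_n)\le Cn^{3/2}e^{-\varepsilon'\eta\sigma_K(n)/2}$. Lemma 4.1(c) absorbs the polynomial factor. Since $\sigma_K$ is nonincreasing in $K$, one value of $K$ serves for finitely many $z$.

For $M_n$ it again suffices to treat one coordinate. We have
$$\sum_bM_n(k,a,b)=\frac n{n-1}\sum_{j>k}L_n(j,a).$$
Moreover, $(n-1)\big(M_n(k,a,b)-\mu(b)\sum_{b'}M_n(k,a,b')\big)$ is a martingale with increments bounded by $1$. The bound for $L_n$, Azuma's inequality and $\sigma_K(n)\le n$ give the bound for $M_n$. This proves Theorem 2.1(ii).

By Theorem 2.1, (2.1) holds exactly when, for every $K$, the ratios $\ell/k$ of the $K$-windows are bounded. For the windows of one colour, this is the definition of regularity. Finally, suppose that $\limsup_kf(k,a)/k\le\lambda$. Then, uniformly for $\ell/B\le j\le\ell$,
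$$\frac{r_a(j)}{r_a(\ell)}=\prod_{i=j}^{\ell-1}\Big(1+\frac\lambda{f(i,a)}\Big)\ge(1-o(1))\frac\ell j .$$
The lower limit in the definition of regularity is thus at least $\log B$. ∎

### 4.5 Proof of Theorem 2.3

Lemma 4.1(c) and (2.2) give $0<\underline\alpha\le\overline\alpha\le1$. If $\overline\alpha=1$, then (2.3) is trivial. Otherwise fix
$$0<\alpha_0<\underline\alpha,\qquad\overline\alpha<\alpha_1<1,$$
and choose $K$ with $\limsup_n\log\sigma_K(n)/\log n<\alpha_1$.

Represent a window $(k,\ell)$ by the interval $[s,t]=[\log k,\log\ell]$. Call it *long* if $s\le\alpha_1t$. We have two facts.

- **(W1)** For every large $x$, the interval $[0,x]$ contains a $K$-window of length greater than $(1-\alpha_1)x$. Such a window is long.
- **(W2)** For every $K'$, all but finitely many $K'$-windows have $s\ge\alpha_0t$. This follows from $\sigma_{K'}(\ell)\le k$ and (2.2).

Choose $j_0$ with $\alpha_1^{j_0}<\alpha_0$. By Lemma 4.1(b), there is $K'$ such that every connected union of at most $2j_0$ $K$-windows of one colour is a $K'$-window. Keep only the long $K$-windows with $t\ge t_0$. We take $t_0$ so large that none of them has a regular colour, and that every $K'$-window with $t\ge t_0$ has $s\ge\alpha_0t$.

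Consider a connected finite union of kept windows of one colour, and order a minimal subcover from left to right. Consecutive members meet, and members two or more places apart are disjoint. If there were at least $2j_0$ members, the first $2j_0$ would form a $K'$-window with $s/t\le\alpha_1^{j_0}<\alpha_0$, which is impossible. So the whole union is a $K'$-window and has $s\ge\alpha_0t$.

It follows that, for each colour, the connected components of the union of the kept windows are compact intervals $[s,t]$ with $s\ge\alpha_0t$. Only finitely many components start below any given point. Each point lies in at most $q$ components.

Consider the greatest length of a component that starts at or before $s$. This is a nondecreasing step function of $s$, and it is unbounded by (W1). Let $s_1<s_2<\cdots$ be its jump points and $w_1<w_2<\cdots$ its values there. Each $[s_i,s_i+w_i]$ is a component, so
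$$w_i\le(\alpha_0^{-1}-1)s_i,\qquad s_i+w_i<s_{i+q}.\tag{4.14}$$
The second inequality holds because otherwise $s_{i+q}$ would lie in $q+1$ components.

Every kept window inside $[0,s_{i+1}+w_i]$ has length at most $w_i$. Hence (W1) gives, for large $i$,
$$s_{i+1}<\nu w_i,\qquad\text{where }\nu=\frac{\alpha_1}{1-\alpha_1}.$$
Put $u=\nu(\alpha_0^{-1}-1)$. The first part of (4.14) gives $s_{i+1}/s_i\le u$ for large $i$. The second part then gives
$$1<\nu\,\frac{s_{i+q}-s_i}{s_{i+1}}\le\nu\,(u^{q-1}-u^{-1}).$$
Thus $u^q-1>u/\nu=\alpha_0^{-1}-1$, so $u>\alpha_0^{-1/q}$. Equivalently,
$$\alpha_1(1-\alpha_0)>(1-\alpha_1)\alpha_0^{1-1/q}.$$
Let $\alpha_0\uparrow\underline\alpha$ and $\alpha_1\downarrow\overline\alpha$. ∎

### 4.6 Proof of Theorem 2.4

Every $f\in\mathcal F$ satisfies (L). For the weights $f_0$, the function $m$ is
$$m_0(s)=\sum_a\frac{\mu(a)\beta(a)}{s-\gamma(a)}\qquad\text{for }s>\max_a\gamma(a),$$
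and it is infinite otherwise. In particular $m_0(c)=1$, and $f_0$ satisfies (M). For $f\in\mathcal F$, monotonicity gives $m_0(s)\le m(s)\le m_0(s/\Lambda)$.

Under (M) we therefore have $\lambda\ge c$. By Corollary 2.2, every colour with $\Lambda\gamma(a)\le c$ is regular. With Theorem 2.3, this proves the first claim of (ii).

Suppose that $q=0$ and $f\ne f_0$. Then $m(c)>1$, and $m(s)<\infty$ for $s>c$. Monotone convergence gives (M), and (i) follows.

It remains to realise a pair $(\alpha_0,\alpha_1)\in(0,1)^2$ that satisfies (2.3) strictly. Such a pair has $\alpha_0<\alpha_1$.

*Step 1: the shape of the tails.* Label the colours with $\Lambda\gamma(a)>c$ by $0,\dots,q-1$, and call them active. Let $\gamma_*$ be the least of their slopes $\gamma(a)$. Choose $\lambda$ and $\rho\in(0,1)$ with
$$c<\frac\lambda{1+\rho}<\frac\lambda{1-\rho}<\Lambda\gamma_* .$$
Choose $\eta\in(0,1)$ so small that
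$$u:=1+\frac{\alpha_1-\alpha_0}{1-\alpha_1}\cdot\frac{1+\eta}{\alpha_0+\eta}>\alpha_0^{-1/q}.$$
This is possible because at $\eta=0$ the inequality is the strict form of (2.3). For $i\ge0$ put
$$s_i=u^i,\qquad t_i=s_i/\alpha_0,\qquad p_i=\frac{s_i+\eta t_i}{1+\eta}.$$

For an active colour $a$, let $h_a$ be continuous and piecewise linear on $[0,\infty)$, with $h_a(0)=0$. Its right derivative $h_a'$ is $\rho\eta$ on the intervals $[p_i,t_i)$ with $i\equiv a\pmod q$, and $-\rho$ elsewhere. For these $i$ we have $h_a(t_i)=h_a(s_i)$. The gap $s_{i+q}-t_i$ is a fixed positive fraction of $s_{i+q}$. Hence $h_a(x)\le-\delta x$ for large $x$.

*Step 2: the weights.* For $k\ge1$, let
$$g(k,a)=\frac{\lambda k}{1-h_a'(\log k)}$$
for active colours, and let $g=f_0$ for the others. Then $f_0\le g\le\Lambda f_0$ for all $k\ge N_0$, for some $N_0$.

For $N\ge N_0$ and $z\in[1,\Lambda]$, take the weights equal to $zf_0$ for $k<N$ and to $g$ for $k\ge N$. Let $f_{N,z}$ be their running maximum in $k$. It is nondecreasing and belongs to $\mathcal F$. It can differ from $g$ only where $k\le CN$, or where $a$ is active and $\log k\in[t_i,t_i+C]$ with $i\equiv a$.

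Form the products $r_a$ from $f_{N,z}$ and the chosen $\lambda$. By (4.1), for an active colour,
$$\log(kr_a(k))=h_a(\log k)+O(\log\log k).\tag{4.15}$$
Indeed, each of the $O(\log\log k)$ exceptional ranges below $k$ contributes $O(1)$. The error term varies by only $O(1)$ over each range $\log k\in[s_i,t_i]$ with $i\equiv a$. For the other colours, $r_a(k)\asymp k^{-\lambda/\gamma(a)}$.

Thus $r_a(k)\le Ck^{-1-\delta}$ for all colours, uniformly in $z$ for fixed $N$. So $m(\lambda)$ is finite and continuous in $z$. By (4.1), $m(s)<\infty$ for some $s<\lambda$.

As $N\to\infty$, we have $f_{N,1}\downarrow f_0$ and $f_{N,\Lambda}\uparrow\Lambda f_0$. The corresponding values of $m(\lambda)$ tend to $m_0(\lambda)<1$ and to $m_0(\lambda/\Lambda)=\infty$. We can therefore fix $N$ and $z$ with $m(\lambda)=1$. Then $f=f_{N,z}$ satisfies (M), with Malthusian parameter $\lambda$.

*Step 3: the windows.* We again use logarithmic coordinates. Put
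$$H(x)=\max_i\,(1+\eta)(x\wedge t_i-p_i)^+ .$$
We claim that, for every sufficiently large $K$,
$$\log\big(n/\sigma_K(n)\big)=H(\log n)+O(\log\log n).\tag{4.16}$$

For the lower bound, let $i\equiv a$, $x\in[p_i,t_i]$ and $s=p_i-\eta(x-p_i)\ge s_i$. Then $h_a(s)=h_a(x)$, so
$$\int_s^xe^{h_a(x')}dx'\le\Big(\frac1\rho+\frac1{\rho\eta}\Big)e^{h_a(x)}.$$
The error in (4.15) varies by $O(1)$ on this range. So, up to rounding, $[s,x]$ is a $K$-window for a fixed $K$. Its length is $(1+\eta)(x-p_i)$.

For the upper bound, colours that are not active are regular, and their $K$-windows have bounded length. Let $[s,x]$ be a $K$-window of an active colour $a$, with $x$ large. By Lemma 4.1(a) and (4.15),
$$\max_{[s,x]}h_a\le h_a(x)+O(\log x).$$
If the window meets no interval on which $h_a$ rises, its length is $O(\log x)$.

Otherwise let $[p_i,t_i]$ be the last such interval that it meets. Then $x\le t_i+O(\log x)$ and $h_a(x)\le h_a(p_i)+\rho\eta(x\wedge t_i-p_i)$. To the left of $p_i$, the slope of $h_a$ is $-\rho$ over a distance of at least $\eta(t_i-p_i)+\delta s_i$. Hence
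$$p_i-s\le\eta(x\wedge t_i-p_i)+O(\log x).$$
So the window has length at most $H(x)+O(\log x)$. This proves (4.16).

*Step 4: the exponents.* On $[t_i,t_{i+1}]$ we have
$$H(x)=\max\{(1-\alpha_0)t_i,\ (1+\eta)(x-p_{i+1})\}.$$
The ratio $H(x)/x$ takes its maximum $1-\alpha_0$ at the two endpoints. Its minimum occurs where the two terms agree, namely at
$$x=t_i\Big(1+(u-1)\frac{\alpha_0+\eta}{1+\eta}\Big)=t_i\,\frac{1-\alpha_0}{1-\alpha_1}.$$
The minimum is therefore $1-\alpha_1$. By (2.2) and (4.16), $(\underline\alpha,\overline\alpha)=(\alpha_0,\alpha_1)$. ∎

### 4.7 Proof of Theorem 3.1

Let $S_j\in[j/\kappa,2\kappa j]$ be the total weight of $X_j$. Then
$$P(X_n)=\prod_v\Big(\mu(a_v)\prod_{i<d_v}f(i,a_v)\Big)\Big/\prod_{j<n}S_j .$$
By (L) and Stirling's formula, uniformly over all trees,
$$I_n=n\log n-\sum_vd_v\log d_v+O(n).\tag{4.17}$$
Counting trees according to their probability gives
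$$\mathbb P\{I_n\le(1-\varepsilon)n\log n\}\le Q_n(\varepsilon)\le\mathbb P\{I_n<(1-\tfrac\varepsilon2)n\log n\}+e^{-\frac\varepsilon2n\log n}.\tag{4.18}$$

For (i), take a $K$-window with $n^\tau\le\ell\le n$. On the event of Lemma 4.3, (4.17) gives $I_n<(1-\delta_1\tau/2)n\log n$ for large $n$. The window $(n,n)$ always qualifies. A window attaining $\sigma_K(n)$ qualifies when $\sigma_K(n)\le n^{1-\tau}$. With (4.18), this proves (i).

For (ii), choose $D$ with $\sum_{k\le D}\sum_ak\,\pi(k,a)\ge1-\varepsilon/4$. If $\|L_n-\pi\|\le\varepsilon/(4D)$, the vertices of degree greater than $D$ have total degree at most $\varepsilon n/2$. Then (4.17) gives
$$|I_n-n\log n|\le\tfrac\varepsilon2n\log n+O(n).$$
Theorem 2.1(ii) and (4.18) now prove (ii).

Almost sure convergence follows from (ii), Lemma 4.1(c) and the Borel–Cantelli lemma. Finally, (i) implies $-\log p_n(\varepsilon)\le Cn^\tau\sigma_K(n)$ for all large $n$. Since $\tau$ is arbitrary, this bound, (ii) and (2.2) identify the exponents. ∎
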